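# The Minimax Regret of Rank-One Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform repeatedly splits $n$ users into pairs. A pair $\{i,j\}$ succeeds with probability $\theta_i\theta_j$, where $\theta\in[0,1]^n$ is unknown, and the platform observes which pairs succeed. Known regret bounds for this problem are of order $n\log T/\Delta$ in terms of the horizon $T$ and the minimum gap $\Delta$. They assume a unique optimal matching and have instance-dependent remainders, so they leave the worst-case regret undetermined.

We show that the minimax regret is $\tilde\Theta(\sqrt T+n)$, and that it is $\Theta(\sqrt{T\log n})$ once $T\ge n^2\log^3 n$. The upper bound is attained by a polynomial-time policy. The same policy has regret $O((1/\Delta+n\log n)\log(nT))$ on every instance. When the optimum is unique, its regret is $O(\log(1+T)/\Delta)$, with no factor of $n$ and no remainder. This dependence on $\Delta$ is optimal.

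## 1 Introduction

Gaming sites, labor platforms and large online courses regularly arrange their users in pairs. A match is often productive only if both participants do their part, and the platform records the outcome of the match without learning who was responsible for a failure. It must learn whom to pair with whom from these joint outcomes, while continuing to give everyone a partner.

The rank-one matching bandit [SYC+21, GR22] models this situation. Each of $n$ items has an unknown value $\theta_i\in[0,1]$. In each round the learner chooses a perfect matching and observes, for each chosen pair, a Bernoulli reward with mean $\theta_i\theta_j$. The best matching pairs the two best items, then the next two, and so on.

Earlier work has progressively reduced the dependence of the regret on $n$. Generic semi-bandit methods give $\tilde O(n^2\log T/\Delta)$, where $\Delta$ is the gap between the best and second-best matchings. This was improved to $O(n\log n\log T/\Delta)$ in [SYC+21] and to $O(n\log T/\Delta)$ in [GR22]. Since there are $n$ unknown parameters, it is natural to expect that the last factor of $n$ is necessary and that the worst-case regret grows like $\sqrt{nT}$. We show that both expectations are false.

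*Worst-case regret.* For all even $n\ge4$ and all $T\ge1$, the minimax regret $R^*(n,T)$ satisfies

$$
\sqrt{T\log n}+n\log(1+T)\;\lesssim\;R^*(n,T)\;\lesssim\;\sqrt{T\log n}+n\log n\,\log(1+T).
$$

The bounds agree up to a constant for $T\ge n^2\log^3n$, and up to a factor of $\log n$ otherwise. At long horizons, the regret is therefore that of prediction with $n$ experts under full information. An anytime version of our policy loses only $\tilde O(t^{-1/2}+n/t)$ in *every* round $t$, with high probability.

*Gap-dependent regret.* When the optimal matching is unique, our policy has regret $O(\log(1+T)/\Delta)$ with a universal constant, as in a two-armed bandit. Without uniqueness, its regret is $O((1/\Delta+n\log n)\log(nT))$. Gaudel and Rodet [GR22] left open whether strict separation between the optimal pairs can be dropped from bounds linear in $n$. Our result shows that the problem requires no such assumption.

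Two obstacles have to be overcome. First, values may be packed so densely that the items cannot be split into certified clusters for a long time. We handle this by comparing items inside overlapping windows. Second, a good item paired with worthless ones looks worthless itself, so values cannot be estimated uniformly well. We keep such items in a pool, and bound the reward obtainable inside the pool without bounding the value of its best member.

*Organization of the paper.* Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat worst-case and gap-dependent regret. Section 6 lists what remains open. All proofs are in the appendix.

## 2 Related Work

Our problem is a stochastic combinatorial semi-bandit with $\binom n2$ base arms [KWAS15, CTPL15, DP16]. General-purpose algorithms ignore the rank-one structure, and their guarantees correspond to a leading term of $\tilde O(n\sqrt T)$ or more. Stochastic rank-one bandits [KKS+17] use the structure, but there the learner plays a single entry of the matrix in each round.

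The closest works are those of Sentenac et al. [SYC+21] and Gaudel and Rodet [GR22]. The former plays round-robin tournaments in clusters and splits a cluster when confidence intervals separate. The latter searches locally around an empirically best matching. Besides the bound quoted above, [GR22] gives a finer asymptotic bound, a sum over adjacent pairs, which can be smaller than $\log T/\Delta$ on particular instances. Both papers assume a unique optimum, and their bounds have instance-dependent remainders. Our reward model is that of [GR22]. The model of [SYC+21] allows general sub-Gaussian noise, for which our worst-case rate is impossible (Comment 1).

We borrow several techniques. Maintaining a partial order and testing pairs of items under uniform shuffles is the method of TopRank [LKLS18], and [SYC+21] also samples unranked items symmetrically. Johari et al. [JKKL18] study noiseless feedback with values in $\{0,1\}$, a setting developed further in [EBK22]. They use the fact that a group in which every pair has failed contains at most one good item. Our invariant for the pool is a quantitative form of this fact. Finally, letting the confidence level decay with the phase follows [AB09, AO10].

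## 3 The Model

1. **Items and values.** There are $n\ge4$ items, with $n$ even. Item $i$ has an unknown value $\theta_i\in[0,1]$. We write $a_1\ge\dots\ge a_n$ for the sorted values.

2. **Decisions and feedback.** In round $t$ a possibly randomized policy chooses a perfect matching $M_t$. For each $\{i,j\}\in M_t$ it observes an independent Bernoulli reward with mean $\theta_i\theta_j$.

3. **Objective.** Let $V(M)=\sum_{\{i,j\}\in M}\theta_i\theta_j$ and $\operatorname{gap}(M)=\max_{M'}V(M')-V(M)$. The regret is $R_T(\theta)=\mathbb E\sum_{t\le T}\operatorname{gap}(M_t)$. The minimax regret $R^*(n,T)$ is the infimum over policies of $\sup_\theta R_T(\theta)$. We write $\Delta$ for the smallest positive gap, with $\Delta=\infty$ if there is none.

4. **Conventions.** An *ordering* $\pi$ places item $\pi(p)$ in position $p$. The pairs of positions $\{2l-1,2l\}$ are *slots*, and playing $\pi$ means matching the two items in each slot. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only universal constants.

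Replacing the pairs $\{i,j\},\{u,v\}$ by $\{i,u\},\{j,v\}$ increases $V$ by

$$
(\theta_i-\theta_v)(\theta_u-\theta_j).\tag{1}
$$

Taking $i,u$ to be the two best items and inducting shows that a sorted ordering is optimal.

### 3.1 The state: a partial order and a cut

Our policy maintains a *state* $(\succ,k)$, where $\succ$ is a strict partial order on the items and $k\in\{0,2,\dots,n\}$. If $x\succ y$, we say that $x$ is *above* $y$. Two distinct incomparable items are *neighbors* and form an *edge*.

If an edge is an entire connected component of this graph, its two endpoints have the same items above them. We call such an edge *settled* if the number of those items is even. All other edges are *open*. A settled pair is already known to belong together, so its internal order never needs to be learned.

Define

$$
K=\{x:\text{fewer than $k$ items are above }x\},\qquad U=K\cup\{\text{neighbors of items of }K\}.
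$$

Thus $K$ consists of the candidates for the first $k$ positions. We measure what is at stake in the remaining positions by

$$
B_k=a_{k+2}\sum_{p>k}a_p\quad(k<n),\qquad B_n=0.
$$

**Definition (Valid states).** Items $x,y$ are *$c$-close at scale $\varepsilon$* if $|\theta_x-\theta_y|\le c\varepsilon$ and $\max(\theta_x,\theta_y)\le2^c\min(\theta_x,\theta_y)$. A state is *$\varepsilon$-valid* if

- **(V1)** $x\succ y$ implies $\theta_x>\theta_y$;
- **(V2)** the endpoints of every open edge that meets $K$ are $1$-close at scale $\varepsilon$.

Closeness constants add along paths.

**Lemma 1 (Properties of states).**

(a) *The endpoints of a settled edge fill one slot in every linear extension, and they are both in $K$ or both outside $K$. If $\succ$ is extended and the edge remains an edge, it remains settled.*

(b) *The sets $K$ and $U$ are upward closed, and can only shrink when $\succ$ is extended with $k$ fixed. The first $k$ items of any linear extension lie in $K$.*

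(c) *Suppose that the state is $\varepsilon$-valid, that $y\not\succ x$, and that $\{x,y\}$ is not a settled edge. If $x\in K$, then $\theta_y\le\min(\theta_x+\varepsilon,2\theta_x)$. If $x\in U$, then $\theta_y\le\min(\theta_x+2\varepsilon,4\theta_x)$. In particular, the endpoints of an open edge inside $U$ are $2$-close.*

## 4 Worst-Case Regret

**The cost of small errors.** With $L(M)=\sum_{\{i,j\}\in M}(\theta_i-\theta_j)^2$, we have

$$
V(M)=\tfrac12\|\theta\|_2^2-\tfrac12L(M).\tag{2}
$$

The differences within the optimal pairs sum to at most $1$. So an error of size $\rho$ in every position costs only $O(\rho+n\rho^2)$, and $n$ multiplies only the second-order term.

**Lemma 2 (Nearly sorted orderings).** *Let $k$ be even and $\rho\ge0$. Suppose that $\theta_{\pi(p')}\le\theta_{\pi(p)}+\rho$ whenever $p\le k$ and $p<p'$. Then playing $\pi$ has gap at most $2\rho+2n\rho^2+2B_k$.*

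**Unavoidable regret.** There are two sources of regret. An outstanding item must find the best of $n-1$ similar partners, which is an experts problem. Also, after $t$ rounds a typical item cannot be given a partner whose value is much closer to its own than $t^{-1/2}$.

**Theorem 3 (Lower bound).** *For all even $n\ge4$ and $T\ge1$,*
$$R^*(n,T)\gtrsim\sqrt{T\log n}+n\log(1+T).$$

### 4.1 The policy

The policy starts with the empty order and $k=0$, and runs in phases $r=0,1,\dots$. Phase $r$ has a confidence parameter $\Lambda_r\ge1$ and uses

$$
\varepsilon=\varepsilon_r=2^{-r},\qquad w=2^{-16}\varepsilon,\qquad \tau_r=\lceil\Lambda_r/w^2\rceil .
$$

All matchings are played by the following routine. Its inputs are an ordering $\pi$ and a family of disjoint intervals of positions, called *windows*.

**Shuffle.**

1. In each of $\tau_r$ rounds, start from $\pi$, permute each window independently and uniformly, and play the result.
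2. Let $Y_i$ be the fraction of these rounds in which the pair containing $i$ succeeded. For distinct $i,j$ in a common window, let $X_{ij}$ be the fraction in which $i$ succeeded with a partner other than $j$.
3. Go through these ordered pairs $(i,j)$. If $\sqrt{X_{ij}}-\sqrt{X_{ji}}>2w$ and $i,j$ are still incomparable, add $i\succ j$ and take the transitive closure.

A call is *accurate* if each statistic $Z$ in step 2 satisfies $|\sqrt Z-\sqrt{\mathbb EZ}|\le w$, where the expectation is conditional on the history before the call. For $i,j$ in a common window, put

$$
m_{ij}=\sum_{v\ne i,j}\theta_v\Pr(i\text{ is matched with }v\text{ in a given round of the call}).
$$

**Lemma 4 (Comparisons).** *Given the past, a call is accurate with probability at least $1-2n^2e^{-\Lambda_r}$. An accurate call preserves (V1). If $i,j$ share a window, $\theta_i\ge\theta_j$, and they are incomparable after an accurate call, then*

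$$
\big(\sqrt{\theta_i}-\sqrt{\theta_j}\big)\sqrt{m_{ij}}\le4w.\tag{3}
$$

*If in addition $m_{ij}\ge2^{-20}\theta_i$, then $\theta_i-\theta_j\le\varepsilon/2$. Finally, if the window has at least three positions, then with probability at least $1/4$ the partner of $i$ is an item of the window other than $j$.*

The next routine advances the cut $k$.

**Release.** If $k=n$, do nothing. Otherwise take a linear extension $\pi$, and call the set $P$ of its last $n-k$ items the *pool*.

1. Shuffle with the single window $\{k+1,\dots,n\}$. For $i\in P$, set $\hat z_i=\sqrt{(|P|-1)Y_i/n}$. Let
$$A=\{i\in P:\hat z_i\ge\varepsilon/4\},\qquad Q=\{i\in P:\hat z_i\ge\varepsilon/16\}.$$
2. If $|Q|\ge3$, reorder the pool so that $Q$ comes first, and Shuffle with the positions of $Q$ as the single window.
3. Replace $k$ by $k'=k+2\lfloor|A|/2\rfloor$.

**Lemma 5 (Progress in the pool).** *Suppose that the state is $\varepsilon$-valid, that $B_k\le n\varepsilon^2$, and that the calls in Release are accurate. Then the new state is $\varepsilon$-valid and $B_{k'}\le n(\varepsilon/2)^2$.*

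The last routine improves the precision above the cut.

**Refine.** Take a linear extension $\pi$ that lists $U$ first, which exists by Lemma 1(b).

1. For each $x\in K$ that lies on an open edge, let its *span* be the shortest interval of positions containing $x$ and all its neighbors.
2. Cut the positions into consecutive *cells* $C_1,C_2,\dots$ from left to right. If the first position of a cell lies in no span, the cell is a singleton. Otherwise the cell ends at the largest right endpoint of a span containing that position.
3. Let $W_l$ be the union of $C_l$ and all spans that start in $C_l$.
4. Shuffle $\pi$ with windows $W_1,W_3,\dots$. Then Shuffle the same $\pi$ with windows $W_2,W_4,\dots$.

A span that starts in $C_l$ and leaves it contains the first position of $C_{l+1}$, so it ends in $C_{l+1}$. Hence $W_l\subseteq C_l\cup C_{l+1}$, and the windows in each call are disjoint.

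**Lemma 6 (Cost of exploration).** *Let $(\succ,k)$ be $\varepsilon$-valid, and let $\succ'$ be any partial order extending $\succ$, possibly with false relations.*

(a) *Any two items in a window built by Refine from $(\succ',k)$ are $16$-close at scale $\varepsilon$.*

(b) *Every matching played by Refine from $(\succ',k)$, or by Release from $(\succ,k)$, has gap $O(\varepsilon+n\varepsilon^2+B_k)$.*

**Lemma 7 (Progress above the cut).** *If the state is $\varepsilon$-valid and both calls in Refine are accurate, then the new state is $\varepsilon/2$-valid.*

We use two versions of the policy. Both take time polynomial in $n$ per round.

- **Anytime version.** Given $\delta\in(0,1)$, set $\Lambda_r=\log(16n^2(r+1)^2/\delta)$. In each phase, run Release and then Refine.
- **Horizon version.** Given $T$, set $\Lambda_r=9\log(nT4^{-r})$. In phase $r$, run Release if $4^r<n\sqrt T$. Then, in either case, run Refine. Stop after round $T$.

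### 4.2 Upper bounds on regret

**Theorem 8 (A guarantee for every round).** *Let $\lambda_t=\log(n\log(3t)/\delta)$. For every $\theta$, with probability at least $1-\delta$, the anytime version satisfies*
$$
\operatorname{gap}(M_t)\lesssim\sqrt{\lambda_t/t}+n\lambda_t/t\qquad\text{for all }t\ge1.
$$

**Theorem 9 (Upper bound).** *For every $\theta$, the horizon version satisfies*
$$
R_T(\theta)\lesssim\sqrt{T\log n}+n\log n\,\log(1+T).
$$

Summing Theorem 8 with $\delta=1/(nT)$ would give a leading term of $\sqrt{T\log(nT)}$. The horizon version does better by freezing the cut once the pool is negligible. By Lemma 6, a mistake made after that point cannot undo the precision already reached, so the late phases can use low confidence.

**Comment 1.** The upper bounds hold, with the same proofs, for rewards in $[0,1]$ drawn from a fixed distribution with mean $\theta_i\theta_j$ for each pair. They do not extend to arbitrary sub-Gaussian noise. With unit-variance Gaussian noise and $n\ge256$, the minimax regret is at least $n\sqrt T/2048$. We prove this after Theorem 3 in the appendix.

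## 5 Gap-Dependent Regret

Once the guaranteed gap of a phase falls below $\Delta$, every matching played in it is optimal. The same policy therefore has logarithmic regret without knowing $\Delta$.

**Theorem 10.** *For every $\theta$, the horizon version satisfies*
$$
R_T(\theta)\lesssim\Big(\frac1\Delta+n\log n\Big)\log(nT).
$$
*If the optimal matching is unique, then $R_T(\theta)\lesssim\log(1+T)/\Delta$.*

Call a family of policies, one for each horizon, *consistent* if $R_T(\theta)=o(T^\beta)$ for all $\theta$ and all $\beta>0$.

**Proposition 11.** *For every even $n\ge4$ and every sufficiently small $\Delta>0$, there is an instance with a unique optimum and minimum gap $\Delta$ on which every consistent family has $\liminf_{T\to\infty}R_T/\log T\gtrsim1/\Delta$.*

## 6 Conclusion

In rank-one matching bandits, the number of items enters the regret essentially additively. Pairing items of similar value costs little, and these pairings reveal enough to refine the order further.

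Our bounds leave a factor of at most $\log n$ open when $T<n^2\log^3n$. We do not know whether the additive term $n\log(1+T)$ of the lower bound can be attained. Our constants are large and have not been optimized. Teams of more than two items are a natural next case.

## Appendix A. Proofs

We use the following standard facts [Hoe63, Tsy09, LS20]. Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

- $(\sqrt p-\sqrt q)^2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.
- *Hoeffding.* If $Z$ is the average of $\tau$ i.i.d. variables in $[0,1]$ with mean $p$, then $\Pr(Z\ge q)\le e^{-\tau\,\mathrm{kl}(q,p)}$ for $q\ge p$. The same bound holds for $\Pr(Z\le q)$ when $q\le p$.
- *Chain rule.* For a fixed policy, the relative entropy between the laws of the history under two instances is the expected sum of the relative entropies of the observed rewards.
- *Pinsker and Bretagnolle–Huber.* We have $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}$, and $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$.
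- *Fano.* If $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le I$ for $i=1,\dots,N$, then any estimator identifies a uniformly random index $i$ from a sample of $\mathbb P_i$ with probability at most $(I+\log2)/\log N$.

### Proof of Lemma 1

(a) Both endpoints are comparable with every other item, and the same even number of items lie above each. These facts imply the claims, and extending the order does not change them while the endpoints remain incomparable.

(b) If $v\succ x$, then $v$ has fewer items above it than $x$ does, so $K$ is upward closed. Now let $v\succ y$, where $y$ is a neighbor of $x\in K$. Then $v\neq x$, and $x\succ v$ is impossible because it would give $x\succ y$. So $v$ is above $x$ or is a neighbor of $x$, and in both cases $v\in U$. Extending the order can only increase the number of items above an item and delete edges. Finally, the item in position $p$ of a linear extension has at most $p-1$ items above it.

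(c) We may assume $x\ne y$. Either $x\succ y$, or $\{x,y\}$ is an open edge. If $x$ or $y$ is in $K$, then (V1) and (V2) give $\theta_y\le\min(\theta_x+\varepsilon,2\theta_x)$.

The remaining case is $x\in U\setminus K$ and $y\notin K$. Let $x'\in K$ be a neighbor of $x$. By (a), neither $\{x,x'\}$ nor $\{y,x'\}$ is a settled edge. By (b), $y\not\succ x'$. So $\theta_y\le\min(\theta_{x'}+\varepsilon,2\theta_{x'})$ by the first case, and $x,x'$ are $1$-close by (V2). ∎

### Proof of Lemma 2

Let $v_p=\theta_{\pi(p)}$, and obtain $v'$ by sorting the entries after position $k$ in decreasing order. Then $v'_{p'}\le v'_p+\rho$ for all $p<p'$. So at least $p$ entries are at least $v'_p-\rho$, and at least $n-p+1$ entries are at most $v'_p+\rho$. This gives $|v'_p-a_p|\le\rho$.

Undoing the sort yields a rearrangement $\alpha$ of $a$ with $\alpha_p=a_p$ for $p\le k$ and $|v_p-\alpha_p|\le\rho$ for all $p$. Extend $V$ and $L$ to sequences by pairing the entries in each slot. Then

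$$
V(a)-V(\alpha)\le\sum_{l>k/2}a_{2l-1}a_{2l}\le B_k .
$$

Let $D=\sum_l|\alpha_{2l-1}-\alpha_{2l}|$. By (2),

$$
V(\alpha)-V(v)=\tfrac12\big(L(v)-L(\alpha)\big)\le2\rho D+n\rho^2 .
$$

If $k=n$, then $D\le1$. Otherwise put $s=\sum_{p\ge k+2}a_p$. The first $k$ positions contribute at most $1-a_{k+1}$ to $D$, and the others contribute at most $a_{k+1}+s$. Also $s^2\le na_{k+2}s\le nB_k$. In both cases $D\le1+\sqrt{nB_k}$. The lemma follows from $2\rho\sqrt{nB_k}\le n\rho^2+B_k$. ∎

### Proof of Theorem 3

*First bound.* Let $N=n-1\ge3$ and $\alpha=\min\{1/2,\sqrt{\log N/(32T)}\}$. In the reference instance, $\theta_1=1$ and all other values are $1/2$. Instance $i\in\{2,\dots,n\}$ raises $\theta_i$ to $1/2+\alpha$. By (1), in instance $i$ every matching that does not contain $\{1,i\}$ has gap at least $\alpha/2$.

In each round only one reward has different laws in instance $i$ and in the reference instance, and its relative entropy is at most $4\alpha^2$. The total is at most $(\log N)/8$. Take $i$ uniformly at random, and regard the partner of item $1$ in round $t$ as an estimator of $i$. By Fano's inequality it is correct with probability at most $1/8+\log2/\log3<4/5$. Hence

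$$
R^*(n,T)\ge\alpha T/10\gtrsim\min\{T,\sqrt{T\log n}\}.\tag{4}
$$

*Second bound.* Let $n\ge256$, and draw the values independently and uniformly from $[1/4,3/4]$. Fix a round $t$, an item $i$, and the values of all other items. Let $Z$ be the value of the partner of $i$ in round $t$. Put $f(x)=\mathbb E[(x-Z)^2\mid\theta_i=x]$ and $h=1/(4\sqrt t)$.

For $x\in[1/4,1/2]$, changing $\theta_i$ from $x$ to $x+h$ affects one reward per round. If the partner is $j$, the relative entropy of that reward is at most

$$
\frac{h^2\theta_j}{(x+h)(1-(x+h)\theta_j)}\le7h^2 .
$$

By Pinsker's inequality, the two laws of $Z$ are within total variation $\sqrt{7/32}<1/2$. Since $(x-z)^2+(x+h-z)^2\ge h^2/2$ for every $z$, we get $f(x)+f(x+h)\ge h^2/4$. Integrating over $x\in[1/4,1/2]$ gives

$$
\mathbb E(\theta_i-Z)^2=2\int_{1/4}^{3/4}f(x)\,dx\ge\frac{h^2}{16}=\frac1{256t}.
$$

Summing over $i$ gives $\mathbb EL(M_t)\ge n/(512t)$. The optimal matching has $L\le1/4$. So by (2),

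$$
\mathbb E\operatorname{gap}(M_t)\ge\frac n{1024t}-\frac18\ge\frac n{2048t}\qquad\text{for }t\le n/256 .
$$

Summing over $t$ yields

$$
R^*(n,T)\gtrsim n\log(1+\min\{T,n\}).\tag{5}
$$

For $n<256$, (5) follows from (4).

It remains to combine the two bounds. The term $\sqrt{T\log n}$ follows from (4) if $T\ge\log n$, and from (5) otherwise. The term $n\log(1+T)$ follows from (5) if $T\le n^4$. If $T>n^4$, that term is $O(\sqrt T)$ and follows from (4). ∎

*The Gaussian bound in Comment 1.* Repeat the second argument with values uniform on $[\mu/4,3\mu/4]$, where $\mu=T^{-1/4}$, and with $h=\mu/4$. The relative entropy per round is at most $h^2\mu^2/2=1/(32T)$, so the total variation is again below $1/2$. Thus $\mathbb E(\theta_i-Z)^2\ge h^2/16$, while the optimum has $L\le\mu^2/4$. Every round $t\le T$ therefore has expected gap at least $\mu^2(n/1024-1/8)\ge n/(2048\sqrt T)$. ∎

### Proof of Lemma 4

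There are at most $n^2$ statistics, and each is an average of $\tau_r$ conditionally i.i.d. variables in $[0,1]$. By Hoeffding's inequality and the lower bound on $\mathrm{kl}$, each violates the accuracy condition with probability at most $2e^{-\tau_rw^2}\le2e^{-\Lambda_r}$.

The law of the matching is invariant under exchanging $i$ and $j$, so $m_{ij}=m_{ji}$. Hence $\mathbb EX_{ij}=\theta_im_{ij}$ and $\mathbb EX_{ji}=\theta_jm_{ij}$. In an accurate call, $\sqrt{X_{ij}}-\sqrt{X_{ji}}$ is therefore within $2w$ of $(\sqrt{\theta_i}-\sqrt{\theta_j})\sqrt{m_{ij}}$. So every added relation is true, and every pair left incomparable satisfies (3).

If $m_{ij}\ge2^{-20}\theta_i$, then (3) gives

$$
\theta_i-\theta_j\le2\sqrt{\theta_i}\big(\sqrt{\theta_i}-\sqrt{\theta_j}\big)\le2^{13}w\le\varepsilon/2 .
$$

In a window of $q\ge3$ positions, at least $\max(2,q-2)\ge q/2$ positions belong to slots contained in the window. Given that $i$ lands in such a position, its partner differs from $j$ with probability $(q-2)/(q-1)\ge1/2$. ∎

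### Proof of Lemma 5

Assume $k<n$. Write $(\succ',k')$ for the new state and $K'$ for its candidate set. Property (V1) is preserved by Lemma 4. Let $F\subseteq K$ be the set of the first $k$ items of $\pi$. By Lemma 1(a,c),

$$
\theta_v\le2\theta_u\qquad\text{for all }u\in F,\ v\in P.\tag{6}
$$

*Scores.* Put $S=\sum_{v\in P}\theta_v$. For $i\in P$, let $d_i=\theta_i(S-\theta_i)$ and $z_i=\sqrt{d_i/n}$. Since

$$
d_i-d_j=(\theta_i-\theta_j)(S-\theta_i-\theta_j),
$$

$\theta_i\ge\theta_j$ implies $d_i\ge d_j$.

In the first call, $\mathbb EY_i=d_i/(|P|-1)$, so $|\hat z_i-z_i|\le w$. In that call we also have $m_{ij}=(S-\theta_i-\theta_j)/(|P|-1)$. For $\theta_i\ge\theta_j$, concavity of the square root gives

$$
\big(\sqrt{\theta_i}-\sqrt{\theta_j}\big)\sqrt{m_{ij}}
=\frac{\sqrt{d_i-\theta_i\theta_j}-\sqrt{d_j-\theta_i\theta_j}}{\sqrt{|P|-1}}\ge z_i-z_j .
$$

Together with (3) and (V1), this shows that

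$$
u,v\in P\ \text{ and }\ u\not\succ'v\quad\Longrightarrow\quad z_u\le z_v+4w.\tag{7}
$$

*The bound on $B_{k'}$.* Suppose $k'<n$. Remove $2\lfloor|A|/2\rfloor$ members of $A$ from $P$. The remaining set has $n-k'$ items, with values $b'_1\ge b'_2\ge\dots$ and sum $S'$. We have $b'_l\ge a_{k'+l}$ for all $l$. At least one of its two best items, say $i$, is not in $A$. Therefore

$$
B_{k'}\le b'_2S'\le2b'_2(S'-b'_2)\le2\theta_i(S'-\theta_i)\le2d_i\le2n(\varepsilon/4+w)^2\le n\varepsilon^2/4 .
$$

*Property (V2).* Let $\{x,y\}$ be an open edge of the new state with $x\in K'$. By Lemma 1(a), it was an open edge of the old state. If it meets $K$, we are done. So assume $x,y\notin K$, and hence $x,y\in P$. Since $x\in K'\setminus K$, we have $k'>k$, so $|A|\ge2$.

*Step 1: $x,y\in Q$.* Since $|F\cup A|\ge k'$ and $x\in K'$, some $u\in F\cup A$ satisfies $u\not\succ'x$.

If $u\in A$, then (7) gives $z_x\ge\varepsilon/4-5w$.

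If $u\in F$, then $u$ precedes $x$ in $\pi$, so $\{u,x\}$ is an edge of the old state. It is open because $u\in K$ and $x\notin K$. Thus $\theta_u\le2\theta_x$. By (6), any $v\in A$ has $\theta_v\le4\theta_x$. This implies $d_v\le4d_x$, directly if $\theta_v\ge\theta_x$ and by monotonicity otherwise. So $z_x\ge z_v/2\ge\varepsilon/8-w/2$.

In both cases $z_x\ge\varepsilon/8-5w$, and (7) gives $z_y\ge\varepsilon/8-9w$. Hence $\hat z_x,\hat z_y\ge\varepsilon/8-10w\ge\varepsilon/16$.

*Step 2: $|Q|\ge3$.* Otherwise $A=Q=\{x,y\}$. Then $z_x,z_y\ge\varepsilon/4-w$, while every other $v\in P$ has $z_v<\varepsilon/16+w$. By (7), both $x$ and $y$ are above all these $n-k-2$ items. Each also has at least $k$ items above it, because $x,y\notin K$. So $x$ and $y$ are comparable with all other items and have exactly $k$ items above them. The edge is then settled, a contradiction.

*Step 3: $x$ and $y$ are $1$-close.* Let $b_1\ge b_2\ge\dots$ be the values in $P$. By (6), at least $k+l$ items have value at least $b_l/2$, so $b_l\le2a_{k+l}$. Hence $b_2S\le4B_k\le4n\varepsilon^2$. Every $v\in Q$ has $z_v\ge\varepsilon/32$, so

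$$
\theta_vS\ge d_v\ge2^{-10}n\varepsilon^2\ge2^{-12}b_2S .
$$

Write $\{x,y\}=\{i,j\}$ with $\theta_i\ge\theta_j$. Since $\theta_j\le b_2$, we obtain

$$
\theta_v\ge2^{-12}\theta_j\qquad\text{for all }v\in Q.\tag{8}
$$

As $Q$ has a third member, $S-\theta_i-\theta_j\ge2^{-12}\theta_j$, and so $S-\theta_i-\theta_j\ge2^{-13}(S-\theta_i)$. In the first call, therefore,

$$
\theta_im_{ij}\ge2^{-13}z_i^2\ge2^{-24}\varepsilon^2 .
$$

By (3), $1-\sqrt{\theta_j/\theta_i}\le4w/(2^{-12}\varepsilon)=1/4$, which gives $\theta_i\le2\theta_j$.

In the second call, (8) and the last claim of Lemma 4 give $m_{ij}\ge2^{-14}\theta_j\ge2^{-15}\theta_i$. So $\theta_i-\theta_j\le\varepsilon/2$ by Lemma 4. ∎

### Proof of Lemma 6

(a) Let $U$ refer to the valid state $(\succ,k)$. Consider the span of an item $x$, built from $\succ'$. All its items lie in $U$, by Lemma 1(b) and the choice of $\pi$.

An item $v$ of the span is $x$, or is a $\succ'$-neighbor of $x$, or lies between $x$ and a $\succ'$-neighbor $y$ of $x$. In the last case $v$ cannot be comparable with both $x$ and $y$, by transitivity. So $v$ is joined to $x$ by a path of at most two $\succ'$-edges inside $U$. These are also $\succ$-edges.

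The $\succ'$-component of $x$ contains no endpoint of a $\succ$-settled edge. Otherwise the component would be contained in that edge, and by Lemma 1(a), $x$ would lie on no open $\succ'$-edge. So the paths above consist of open $\succ$-edges inside $U$. By Lemma 1(c), the endpoints of each of these edges are $2$-close. Any two items in a span are therefore $8$-close.

A window that is not a singleton lies in the union of at most two intersecting spans. One contains its cell, and the other is the span starting in the cell that reaches furthest. So its items are $16$-close.

(b) In both routines $\pi$ is a linear extension of $\succ$. Each $\succ$-settled pair in the first $k$ positions fills a slot and is never moved by the shuffles. For Release this is immediate, and for Refine it holds because such items lie in no span. We may therefore list each such pair in decreasing order of value without changing the matchings played.

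Lemma 1(b,c) now gives $\theta_{\pi(p')}\le\theta_{\pi(p)}+\varepsilon$ whenever $p\le k$ and $p<p'$. Release only permutes positions after $k$, which preserves this inequality. Refine changes the value in each position by at most $16\varepsilon$. So Lemma 2 applies with $\rho=33\varepsilon$. ∎

### Proof of Lemma 7

Property (V1) is preserved by Lemma 4. Take an open edge of the new state that meets its candidate set. By Lemma 1(a,b), it is an open edge $\{x,y\}$ of the old state with $x\in K$. Its values are thus within a factor of $2$, and it remains to show that they differ by at most $\varepsilon/2$. Below, all notions refer to the old state.

We claim that $x$ and $y$ share a window that either has at least three positions or has the form $\{2l,2l+1\}$. Every span lies in a window, so it suffices to find a span of one of these two kinds that contains $x$ and $y$.

If $x$ has a second neighbor, use the span of $x$. Otherwise every item above $y$ is comparable with $x$ and cannot be below $x$, so it is above $x$. Hence $y\in K$. If $y$ has a second neighbor, use the span of $y$. If it does not, then $\{x,y\}$ is a component. Since the edge is open, an odd number of items lie above it, and the span of $x$ is $\{2l,2l+1\}$ for some $l$. This proves the claim.

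Write $\{x,y\}=\{i,j\}$ with $\theta_i\ge\theta_j$, and consider the call that uses this window.

If the window has at least three positions, Lemmas 4 and 6(a) give $m_{ij}\ge2^{-18}\theta_i$.

Suppose instead that the window is $\{2l,2l+1\}$. Put $u=\pi(2l-1)$ and $v=\pi(2l)\in\{i,j\}$. We have $u\in U$ and $v\not\succ u$. The pair $\{u,v\}$ is not a settled edge, since $v$ lies on an open edge. Lemma 1(c) gives $\theta_u\ge\theta_v/4\ge\theta_i/8$. With probability $1/2$, item $i$ is placed in position $2l$. Its partner is then not $j$, and has value at least $2^{-16}\theta_u$ by Lemma 6(a). So $m_{ij}\ge2^{-20}\theta_i$.

In both cases Lemma 4 gives $\theta_i-\theta_j\le\varepsilon/2$. ∎

### Proof of Theorem 8

A phase makes at most four calls. By Lemma 4, all calls are accurate except with probability at most $\sum_r8n^2e^{-\Lambda_r}\le\delta$. Assume that they are.

The initial state is $1$-valid because $K$ is empty, and $B_0\le n$. By Lemmas 5 and 7 and induction, phase $r$ starts from an $\varepsilon_r$-valid state with $B_k\le n\varepsilon_r^2$. These properties also hold when its Refine step starts. By Lemma 6, every matching played in phase $r$ has gap $O(\varepsilon_r+n\varepsilon_r^2)$.

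If round $t$ belongs to phase $r$, then

$$
4^r\le t\le4\sum_{s\le r}\tau_s\lesssim4^r\Lambda_r .
$$

The first inequality gives $\Lambda_r\lesssim\lambda_t$. The others then give $\varepsilon_r^2\lesssim\lambda_t/t$. ∎

### Proof of Theorem 9

Every phase that starts by round $T$ belongs to

$$
\mathcal R=\{r\ge0:\ 4^r\le\max(1,T/\log n)\}.
$$

Indeed, $0\in\mathcal R$. If $r\in\mathcal R$, then $4^r\le T$ and $\Lambda_r\ge9\log n$. If phase $r+1$ also starts, then $T\ge\tau_r\ge4^{r+1}\log n$.

Let $r_0$ be the least $r$ with $4^r\ge n\sqrt T$. The probability that phase $r\in\mathcal R$ contains an inaccurate call is at most

$$
p_r=8n^2(nT4^{-r})^{-9}.
$$

For $r<r_0$, we have $nT4^{-r}\ge\max(n,\sqrt T)$, so $p_r\le8n^{-3}T^{-2}$. At most $T$ phases start, and the total gap is always at most $nT/2$. Runs with an inaccurate call before phase $r_0$ therefore contribute at most $1$ to the regret. For $r\ge r_0$, we use only that $Tp_r\le4^r\le\tau_r$.

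Suppose that all calls before phase $r\in\mathcal R$ are accurate. By Lemmas 5 and 7, the phase starts from an $\varepsilon_r$-valid state. If $r<r_0$, then $B_k\le n\varepsilon_r^2$. If $r\ge r_0$, then

$$
B_k\le n4^{-r_0}\le T^{-1/2}\le\varepsilon_r .
$$

Put $g_r=C(\varepsilon_r+n\varepsilon_r^2)$ for a sufficiently large universal constant $C$. We obtain two conclusions.

- If the calls of phase $r$ are also accurate, then by Lemmas 5 and 6 each of its at most $4\tau_r$ matchings has gap at most $g_r$.
- If $r\ge r_0$, then every matching from phase $r$ onwards has gap at most $g_r$, whether or not the later calls are accurate. This follows from Lemma 6, because $k$ no longer changes and every later order extends the current one.

A gap smaller than $\Delta$ is zero. Splitting according to the first phase with an inaccurate call, we get

$$
R_T(\theta)\le1+\sum_{r\in\mathcal R:\,g_r\ge\Delta}(4\tau_r+Tp_r)\,g_r
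\;\lesssim\;1+\sum_{r\in\mathcal R:\,g_r\ge\Delta}\Lambda_r(2^r+n).\tag{9}
$$

Now drop the condition $g_r\ge\Delta$. Summing geometric series gives

$$
\sum_{r\in\mathcal R}2^r\Lambda_r
=9\log n\sum_{r\in\mathcal R}2^r+9\sum_{r\in\mathcal R}2^r\log(T4^{-r})
\lesssim\log n+\sqrt{T\log n}.
$$

Also, $n\sum_{r\in\mathcal R}\Lambda_r\lesssim n\log(1+T)\log(nT)$. This is $O(n\log n\log(1+T))$ if $T\le n^4$, and $O(\sqrt T)$ otherwise. ∎

### Proof of Theorem 10

Use (9) with $\Lambda_r\le9\log(nT)$. The terms with $2^r\le n$ contribute $O(n\log n\log(nT))$. If $2^r>n$, then $g_r\le2C2^{-r}$, so $g_r\ge\Delta$ forces $2^r\le2C/\Delta$. These terms contribute $O(\log(nT)/\Delta)$. This proves the first bound.

Suppose that the optimum is unique. The differences $a_{4l-3}-a_{4l}$, for $1\le l\le\lfloor n/4\rfloor$, sum to at most $1$. So one of them is at most $1/\lfloor n/4\rfloor$. By (1), exchanging the middle two items of that quadruple produces a matching with gap

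$$
(a_{4l-3}-a_{4l})(a_{4l-2}-a_{4l-1})\le\lfloor n/4\rfloor^{-2}.
$$

This gap is positive by uniqueness, so $1/\Delta\gtrsim n^2$. If $T>n$, the first bound is now $O(\log T/\Delta)$. If $T\le n$, then $R_T(\theta)\le n^2/2\lesssim1/\Delta$. ∎

### Proof of Proposition 11

Fix $1/4>\theta_5>\dots>\theta_n>0$, and let

$$
(\theta_1,\theta_2,\theta_3,\theta_4)=\big(\tfrac34,\ \tfrac12+\alpha,\ \tfrac12,\ \tfrac14\big).
$$

By (1), there are exactly two optimal matchings when $\alpha=0$, and they differ by exchanging items $2$ and $3$. By continuity and (1), for all sufficiently small $\alpha>0$ the optimum is unique and $\Delta=\alpha/2$.

Define $\theta'$ by $\theta'_2=\frac12-\alpha$ and $\theta'_1=\theta_1\theta_2/\theta'_2$, leaving the other values unchanged. For small $\alpha$ we have $\theta'_1\le1$. Let $N$ count the rounds in which items $1$ and $2$ are not matched together. By (1), each such round has gap at least $\alpha/4$ under $\theta$, and each other round has gap at least $\alpha/4$ under $\theta'$.

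When $1$ and $2$ are matched together, the rewards have the same law in both instances. Otherwise two means, each at most $1/2$, change by a factor of $1+O(\alpha)$. The relative entropy between the histories is thus at most $C'\alpha^2\,\mathbb E_\theta N$ for a universal constant $C'$. The Bretagnolle–Huber inequality, applied to the event $\{N\ge T/2\}$, gives

$$
R_T(\theta)+R_T(\theta')\ge\frac{\alpha T}{16}\exp\big(-C'\alpha^2\,\mathbb E_\theta N\big).
$$

For a consistent family, it follows that $\liminf_T\mathbb E_\theta N/\log T\ge1/(C'\alpha^2)$. Since $R_T(\theta)\ge\alpha\,\mathbb E_\theta N/4$ and $\alpha=2\Delta$, the proposition follows. ∎
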